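\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{{\it Proof:}}{\hfill$\square$\par}

\begin{document}

\title{Attitude Tracking Under Unknown Bounded Translation Using Only Biased Gyro, Magnetometer and Accelerometer Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attitude controllers based on vector measurements commonly use an accelerometer as a gravity sensor, which is correct only if the sensor does not accelerate. This note removes that hypothesis without adding a sensor. A fully actuated rigid body, with unknown inertia and no disturbance torque, carries a gyro, a magnetometer and an accelerometer that are noise-free but have unknown constant biases. Its translation is arbitrary, except that its velocity ($n=1$) or its position ($n=2$) is bounded. If the accelerometer bias is known, a causal hybrid controller tracks every reference of bounded angular velocity and acceleration, from every initial state, with error $O(t^{-n})$. If it is unknown, a deterministic controller can track all such references asymptotically if and only if its preview $h(t)$ of the reference is unbounded, where $h$ is nondecreasing and $h(t)/t$ is nonincreasing. The best worst-case error is then of order $\min\{t,h(t)\}^{-n/2}$. Both rates are matched by lower bounds up to absolute constants. Random probing removes the need for preview and gives, for each fixed reference, an error $O((\ln\ln t/t)^{n/2})$ almost surely. Finally, if the accelerometer scale factors are unknown, there is a periodic reference that no deterministic controller is guaranteed to track, even with full preview.
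\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ector} measurements allow the attitude of a rigid body to be estimated \cite{mahony} and controlled \cite{pounds,tayebi} with an inexpensive inertial measurement unit (IMU). Tracking with a biased gyro was studied in \cite{mercker,benallegue}, and Esp\'indola and Tang \cite{espindola} treat an unknown gyro bias and an unknown inertia matrix without estimating the attitude or over-parameterizing the model. Their design needs body-frame measurements of two known inertial directions. In an IMU, one comes from the magnetometer and the other from the accelerometer. The accelerometer, however, measures the sum of gravity, its own acceleration and its own bias.

The known remedies use more information. They add a velocity sensor \cite{hua,berkane,velaided}, add a barometer and require persistently exciting accelerations \cite{baro}, use a model of the aerodynamic force \cite{martin}, or rely on periods of low acceleration \cite{rehbinder}. The closest approach to the present one averages the accelerometer output in a gyro-stabilized frame, as in the filter of Laidig and Seel \cite{laidig}. A fixed averaging time attenuates the effect of the acceleration but does not remove it, and averaging alone does not separate a tilt from an accelerometer bias. Classical multi-position calibration \cite{titterton} separates them by large rotations of a stationary unit, which a body that is tracking a reference cannot keep performing.

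This note determines when the IMU alone suffices for exact asymptotic tracking, and at what rate, if the only fact available about the translation is that the velocity ($n=1$) or the position ($n=2$) is bounded. The sensors are noise-free, their biases are constant, and the control is the only torque. The answer depends on the preview $h(t)$, that is, on how far ahead of time $t$ the reference is known. It is summarized in Table~\ref{tab}.

\begin{table}[!t]
\caption{Worst-case attitude error under Assumptions A1--A3. Controllers are deterministic except in the fourth row.}\label{tab}
\centering
\begin{tabular}{lll}
\hline
Accelerometer & Preview & Error\\
\hline
calibrated & any & order $t^{-n}$\\
unknown bias & bounded & convergence fails\\
unknown bias & unbounded & order $\min\{t,h(t)\}^{-n/2}$\\
unknown bias & none, random signs & $O((\ln\ln t/t)^{n/2})$ a.s.\\
unknown scale & full & fails for a fast reference\\
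\hline
\end{tabular}
\end{table}

Section~\ref{Sec:Est} shows that the inertia matrix and the gyro and magnetometer biases can be identified exactly in one unit of time. In Section~\ref{Sec:Ctrl}, the tracking problem is reduced to the estimation of one angle, and a probing motion of vanishing amplitude is designed from which the accelerometer bias cancels exactly. This gives the upper bounds, for all initial states and with no excitation condition on the reference or the translation. The controller is hybrid and starts with a calibration maneuver, so the result is global convergence and not Lyapunov stability. Section~\ref{Sec:Lim} proves the lower bounds, for controllers of any structure. Its main step is the construction of a reference that masks every vanishing probing motion of a given controller with bounded preview. To the author's knowledge, neither the optimal rates nor this obstruction have been reported before. Section~\ref{Sec:Conc} concludes, and two proofs are deferred to the appendices.

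\section{Preliminaries}
\subsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $S(u)v=u\times v$. The rotation angle of $R\in SO(3)$ is $\angle(R)\in[0,\pi]$. The function $\angle(R_1R_2^T)$ is a bi-invariant metric, and it dominates $\|R_1-R_2\|$. The distance from $x\in\mathbb R$ to $2\pi\mathbb Z$ is $|x|_\circ$, and $\arg 0:=0$. The indicator of a set $I$ is $1_I$. The \emph{moments} of a function $f$ of bounded support are $\int f\,dt$ and $\int tf\,dt$.

Two smooth functions are fixed once and for all. The step $\chi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. The window $\phi\geq0$ has unit integral and support in $(1/2,1)$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Rotational Kinematics and Dynamics}
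The attitude $R\in SO(3)$, the body angular velocity $\omega$ and the control torque $\tau\in\mathbb R^3$ obey
\begin{equation}\label{eq:body}
\dot R=RS(\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau ,
\end{equation}
where $M=M^T>0$ is the inertia matrix.

\subsection{Measurements}
Let $r$ be the unit direction of the magnetic field, $-g$ the gravitational acceleration and $p(t)$ the position of the accelerometer, all in the inertial frame. Put $v:=R^Tr$, so that $\dot v=S(v)\omega$. The IMU provides
\begin{align}
\omega_g&=\omega+b,\qquad y_m=v+b_m,\label{eq:gm}\\
y_a&=R^T(\ddot p+g)+b_a.\label{eq:acc}
\end{align}
For $n\in\{1,2\}$ and $B>0$, the standing hypotheses are these.
\begin{itemize}
\item Assumption A1: The vectors $r$ and $g$ are constant and known, and $g_\perp:=\|S(r)g\|>0$.
\item Assumption A2: $M$, $b$, $b_m$ and $b_a$ are constant. Neither their values nor bounds on them are known.
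\item Assumption A3: The velocity $\dot p$ is locally absolutely continuous, and $\|p^{(2-n)}(t)\|\leq B$ for all $t\geq0$.
\end{itemize}
A \emph{plant} is a tuple $(M,R(0),\omega(0),b,b_m,b_a,p)$, and $\mathcal P_n(B)$ is the set of plants satisfying these assumptions. The acceleration may be arbitrarily large. All upper bounds below hold for each path $p$, so they also apply when $p$ is produced by forces that depend on the attitude.

Let $E(x):=\exp(xS(r))$ be the rotation by $x$ about $r$. Define $u_1:=(g-(r^Tg)r)/g_\perp$, $u_2:=S(r)u_1$, and $\Pi y:=u_1^Ty+\mathrm i\,u_2^Ty\in\mathbb C$. Then
\begin{equation}\label{eq:Pi}
\Pi E(x)y=\mathrm e^{\mathrm ix}\Pi y,\quad \Pi g=g_\perp,\quad |\Pi y|\leq\|y\|.
\end{equation}

\section{Bias and Inertia Estimator}\label{Sec:Est}
On the interval $[0,1]$, apply three torque steps,
\begin{equation}\label{eq:steps}
\tau(t)=\sum_{j=1}^3 1_{[j/4,1]}(t)\,e_j .
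\end{equation}
The solution exists on $[0,1]$, because $\|M\omega\|$ grows at a rate of at most $\|\tau\|$. Integrating $\dot y_m=S(y_m-b_m)(\omega_g-b)$ gives $f_1=\Phi_1\theta_1$, where $\theta_1:=(b,b_m,S(b_m)b)\in\mathbb R^9$ and
\begin{align*}
f_1(t)&:=y_m(t)-y_m(0)-\int_0^tS(y_m)\omega_g\,ds,\\
\Phi_1(t)&:=\int_0^t\big[-S(y_m)\ \ S(\omega_g)\ \ I_3\big]ds .
\end{align*}
Once $b$ is found, $\omega$ is known on $[0,1]$. Let $\theta_2\in\mathbb R^6$ collect the entries of $M$, and define $F$ by $F(u)\theta_2=Mu$. Then \eqref{eq:body} gives $f_2=\Phi_2\theta_2$, where $f_2(t):=\int_0^t\tau\,ds$ and
\[
\Phi_2(t):=F(\omega(t)-\omega(0))+\int_0^tS(\omega)F(\omega)\,ds .
\]

\begin{thm}\label{thm:cal}
\emph{\textbf{(Exact calibration):}} For every plant, the torque \eqref{eq:steps} makes the matrices $\int_0^1\Phi_i^T\Phi_i\,dt$, $i=1,2$, invertible. Hence $b$, $b_m$ and $M$ are obtained at $t=1$ from
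\[
\theta_i=\Big(\int_0^1\Phi_i^T\Phi_i\,dt\Big)^{-1}\int_0^1\Phi_i^Tf_i\,dt .
\]
\end{thm}
\begin{proof}
The function $y_m$ is $C^1$, while $\dot\omega$ jumps by $M^{-1}e_j$ at $t=j/4$. A null vector $(x_1,x_2,x_3)$ of the first matrix satisfies
\[
-S(y_m)x_1+S(\omega_g)x_2+x_3=0\quad\text{on }[0,1].
\]
Taking the jumps of the derivative gives $S(M^{-1}e_j)x_2=0$ for $j=1,2,3$, so $x_2=0$. If $x_1\neq0$, then $v$ stays in the intersection of a line with the unit sphere, and is constant by continuity. It follows that $\omega=a(t)v$ for a scalar $a$, so that $\tau=\dot aMv+a^2S(v)Mv$ stays in a subspace of dimension at most two. This contradicts \eqref{eq:steps}. Thus $x_1=0$, and then $x_3=0$.

A null vector of the second matrix corresponds to a symmetric $\tilde M$ with $\tilde M\dot\omega+S(\omega)\tilde M\omega=0$. Taking jumps gives $\tilde MM^{-1}e_j=0$ for every $j$, so $\tilde M=0$.
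\end{proof}

\begin{rem}[The estimator]
Finite-time identification from an invertible Gramian is standard \cite{adetola}. The steps \eqref{eq:steps} only serve to guarantee invertibility for every plant. As in \cite{espindola}, the gyro bias is recovered from the kinematics of $v$, with no attitude estimate. The accelerometer bias cannot be recovered in this way, because on a finite interval a small change of $b_a$ is reproduced by a small change of $p$.
\end{rem}

\section{Attitude Control Design}\label{Sec:Ctrl}
\subsection{Control objective and error variables}
Fix any $\Omega>0$. A \emph{reference} is a curve with $\dot R_d=R_dS(\omega_d)$, where $\omega_d$ is $C^1$ and $\|\omega_d\|,\|\dot\omega_d\|\leq\Omega$. The errors to be driven to zero are
\[
\vartheta:=\angle(RR_d^T),\qquad \omega_e:=\omega-\omega_d .
\]

\begin{defn}[Controller with preview]\label{def:ctrl}
A \emph{preview} is a nondecreasing function $h:[0,\infty)\to[0,\infty]$ such that $h(t)/t$ is nonincreasing for $t>0$. A \emph{controller with preview $h$} is any deterministic rule that, for every $t$, determines $\tau$ on $[0,t]$ from the measurements on $[0,t]$ and from $(R_d,\omega_d,\dot\omega_d)$ on $[0,t+h(t)]$. The closed loop is required to have a unique solution on every interval $[0,T]$.
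\end{defn}

Examples are $h\equiv0$ (causal control), a constant, $\sqrt t$, and $h\equiv\infty$ (full preview). Write
\[
H(t):=\min\{t,h(t)\}.
\]

\subsection{Attitude tracking controller}
By Theorem~\ref{thm:cal}, $M$, $\omega$ and $v$ are available for $t\geq1$. Choose any $k_c,\lambda_c>0$ and apply
\begin{equation}\label{eq:tau}
\tau=M(\dot\omega_r-k_c\sigma)-S(M\omega)\omega,\qquad\sigma:=\omega-\omega_r .
\end{equation}
On $[1,2]$, take $\omega_r=(1-\chi(t-1))\omega(1)+\chi(t-1)\omega_d(t)$. At $t=2$, select $\xi$ with $\|\xi\|\leq\pi$ and $\exp(S(\xi))R_d(2)v(2)=r$. Define the command
\begin{equation}\label{eq:X}
X(t):=\begin{cases}
\exp\big((1-\chi(t-2))S(\xi)\big)R_d(t),&2\leq t\leq3,\\
E(-\alpha(t))R_d(t),&t\geq3,
\end{cases}
\end{equation}
where the smooth angle $\alpha$ vanishes for $t\leq3$ and is designed below. Let $\dot X=XS(\omega_x)$, and for $t\geq2$ take
\begin{equation}\label{eq:wr}
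\omega_r=\omega_x-\lambda_cz,\qquad z:=S(v)X^Tr .
\end{equation}
This is the cross-product feedback of \cite{espindola}, applied to the magnetometer alone. Since $\dot v=S(v)\omega$, no measurement has to be differentiated to compute $\dot\omega_r$.

\begin{lem}\label{lem:red}
\emph{\textbf{(Reduction to one angle):}} There is a constant $\psi$ such that, for $t\geq3$,
\[
R=E(\psi-\alpha)R_d,\qquad\vartheta=|\psi-\alpha|_\circ,\qquad\|\omega_e\|=|\dot\alpha| .
\]
\end{lem}
\begin{proof}
Since $z(2)=0$ and $\omega_x(2)=\omega_d(2)$, the signal $\omega_r$ is continuous. Moreover $\dot\sigma=-k_c\sigma$ and $\sigma(1)=0$, so $\sigma\equiv0$. The variable $e_R:=1-v^TX^Tr\geq0$ satisfies
\begin{equation}\label{eq:eR}
\dot e_R=z^T(\omega-\omega_x)=-\lambda_c\|z\|^2+z^T\sigma
\end{equation}
and $e_R(2)=0$. Hence $v=X^Tr$, $z=0$ and $\omega=\omega_x$ for $t\geq2$. The matrix $Q:=RX^T$ is therefore constant and fixes $r$, that is, $Q=E(\psi)$. Finally, \eqref{eq:X} gives $\omega_x=\omega_d-\dot\alpha R_d^Tr$ for $t\geq 3$.
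\end{proof}

\subsection{Adaptive probing law}
It remains to steer $\alpha$ to the unknown angle $\psi$. Time is divided into episodes $[t_k,t_{k+1}]$, with $t_0=3$ and $t_{k+1}=t_k+T_k$. Episode $k$ starts with an estimate $\hat\psi_k$, where $\hat\psi_0=0$. It has $N_k$ slots of length $\ell_k:=T_k/N_k$, an amplitude $\epsilon_k\in[0,1]$, and its own sign vector $s\in\{-1,1\}^{N_k}$.

During the first half of slot $j$, the angle $\alpha$ moves with the rescaled profile $\chi$ along a shortest arc, modulo $2\pi$, to
\[
\alpha_j:=\hat\psi_k+\epsilon_ks_j .
\]
It is held there during the second half. Let $\phi_j$ be the window $\phi$ rescaled to slot $j$ with unit integral, and compute
\[
Y_j:=\int\phi_jR_dy_a\,dt,\qquad A_j:=\int\phi_jR_d\,dt .
\]
By Lemma~\ref{lem:red} and \eqref{eq:acc},
\begin{equation}\label{eq:Y}
Y_j=E(\alpha_j-\psi)(g+d_j)+A_jb_a ,
\end{equation}
where $d_j=\int\phi_j\ddot p\,dt$. Integrating by parts $n$ times and using Assumption A3 gives
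\begin{equation}\label{eq:d}
\|d_j\|\leq CB\ell_k^{-n}.
\end{equation}
At the end of the episode, the estimate is updated by
\begin{equation}\label{eq:upd}
\hat\psi_{k+1}=\hat\psi_k-\arg\zeta_k ,
\end{equation}
where $\zeta_k$ is defined in one of two modes.
\begin{itemize}
\item \emph{Plain mode}, used when $b_a=0$. Here $N_k=1$, $\epsilon_k=0$ and $\zeta_k:=\Pi Y_1$. A known bias is reduced to this case by subtraction.
\item \emph{Probing mode}. Here $\epsilon_k>0$ and $\zeta_k:=-\mathrm i\sum_jw_j\Pi Y_j$, where $w$ is the orthogonal projection of $s$ onto
\[
\mathcal N_k:=\Big\{x\in\mathbb R^{N_k}:\ \sum_jx_j=0,\ \sum_jx_jA_j=0\Big\}.
\]
\end{itemize}
The subspace $\mathcal N_k$ has codimension at most $10$. It depends on the reference but not on the plant.

\begin{lem}\label{lem:ep}
\emph{\textbf{(One episode):}} Suppose that \eqref{eq:Y} holds with $\|d_j\|\leq d$ for all $j$. Whatever the value of $\hat\psi_k$, the plain mode gives $|\hat\psi_{k+1}-\psi|_\circ\leq\pi d/g_\perp$. If $\|w\|^2\geq N_k/2$, the probing mode gives $|\hat\psi_{k+1}-\psi|_\circ\leq6d/(g_\perp\epsilon_k)$.
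\end{lem}
\begin{proof}
Suppose that $\zeta_k=\mathrm e^{\mathrm i(\hat\psi_k-\psi)}a(1+x)$ with $a>0$ and $x\in\mathbb C$. Then $|\hat\psi_{k+1}-\psi|_\circ\leq\pi|x|$. Indeed, this is trivial if $|x|\geq1$, and otherwise $|\arg(1+x)|\leq\arcsin|x|$.

In the plain mode, \eqref{eq:Pi} gives this form with $a=g_\perp$ and $|x|\leq d/g_\perp$. In the probing mode, $b_a$ cancels because $\sum_jw_jA_j=0$. Furthermore, $\sum_jw_j=0$ and $w^Ts=\|w\|^2$ imply $\sum_jw_j\mathrm e^{\mathrm i\epsilon_ks_j}=\mathrm i\|w\|^2\sin\epsilon_k$. Thus
\[
\zeta_k=\mathrm e^{\mathrm i(\hat\psi_k-\psi)}\Big(g_\perp\|w\|^2\sin\epsilon_k-\mathrm i\sum_jw_j\mathrm e^{\mathrm i\epsilon_ks_j}\Pi d_j\Big).
\]
The last sum has modulus at most $\sqrt{N_k}\|w\|d\leq\sqrt2\|w\|^2d$. The claim follows from $\sin\epsilon_k\geq\epsilon_k\sin1$ and $\pi\sqrt2/\sin1<6$.
\end{proof}

\begin{thm}\label{thm:up}
\emph{\textbf{(Global tracking):}} Let $\kappa>0$ and $\bar\kappa:=\kappa+B/(g_\perp\kappa)$. In the probing mode, take $\epsilon_k=\min\{1,\kappa\ell_k^{-n/2}\}$. For every plant in $\mathcal P_n(B)$ and every reference, each of the following designs has bounded torque and the stated accuracy.
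\begin{enumerate}
\item[(i)] Let $b_a=0$. Use the plain mode with $T_k=t_k$. No preview is needed, and
\[
\vartheta(t)+t\|\omega_e(t)\|\leq\frac{CB}{g_\perp t^{n}},\qquad t\geq12 .
\]
\item[(ii)] Let $h$ be an unbounded preview. Use the probing mode with $T_k=H(t_k)$, $N_k=20$, and a sign vector that maximizes $\|w\|$. This controller has preview $h$, and
\begin{equation}\label{eq:rate}
\vartheta(t)+\Lambda(t)\|\omega_e(t)\|\leq C\bar\kappa\,\Lambda(t)^{-n/2}
\end{equation}
holds with $\Lambda=H$ for all $t\geq12$.
\item[(iii)] Use the probing mode with $T_k=t_k$, $N_k=\lceil80\ln(k+2)\rceil$, and independent, uniformly random signs. No preview is needed. For each fixed reference, \eqref{eq:rate} holds with $\Lambda(t)=t/\ln\ln t$ for all $t\geq t_*$, where the random time $t_*$ is almost surely finite and does not depend on the plant.
\end{enumerate}
\end{thm}
\begin{proof}
The condition $\|w\|^2\geq N_k/2$ is checked first. In case (ii), the preview determines $\mathcal N_k$ at time $t_k$. The mean of $\|w\|^2$ over all sign vectors is the trace of the projection, namely $\dim\mathcal N_k\geq10$. A maximizing sign vector therefore satisfies the condition.

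In case (iii), $N_k-\|w\|^2$ is a sum of at most ten terms $(x^Ts)^2$, where the unit vectors $x$ are not random. Hoeffding's inequality \cite{hoeffding} states that $\Pr(|x^Ts|>a)\leq2\mathrm e^{-a^2/2}$. With $a^2=N_k/20$, it gives
\[
\Pr\big(\|w\|^2<N_k/2\big)\leq20\,\mathrm e^{-N_k/40}\leq20(k+2)^{-2}.
\]
By the Borel--Cantelli lemma, the condition almost surely holds for all large $k$. These events involve only the signs and the reference.

Now Lemma~\ref{lem:ep} and \eqref{eq:d} give
\[
\epsilon_k+|\hat\psi_{k+1}-\psi|_\circ\leq\rho_k ,
\]
where $\rho_k=CB\ell_k^{-n}/g_\perp$ in case (i) and $\rho_k=C\bar\kappa\ell_k^{-n/2}$ otherwise. When $\epsilon_k=1$, this follows instead from $|\cdot|_\circ\leq\pi$ and $\kappa\ell_k^{-n/2}\geq1$. In case (iii), $k$ is taken large.

Let $t$ belong to an episode $k\geq2$, and put $\rho:=\rho_{k-2}+\rho_{k-1}+\rho_k$. Every transition of $\alpha$ in this episode joins two angles within $\rho$ of $\psi$, along an arc of length at most $2\rho$. By Lemma~\ref{lem:red},
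\begin{equation}\label{eq:arc}
\vartheta(t)\leq2\rho,\qquad\|\omega_e(t)\|\leq C\rho/\ell_k .
\end{equation}
In all cases $t_{k+1}\leq2t_k$, so $t_2\leq12$ and $t\leq8t_{k-2}$. In case (ii), $H(t)/t$ is nonincreasing, which gives $H(t)\leq8H(t_{k-2})$ and also $H(3)>0$. In case (iii), $N_k\leq C\ln\ln t$. Consequently $\ell_{k-2},\ell_{k-1},\ell_k\geq\Lambda(t)/C$, with $\Lambda(t)=t$ in case (i), and \eqref{eq:arc} yields the three bounds.

Finally, $\inf_k\ell_k>0$. Hence $t_k\to\infty$, and $\dot\alpha$ and $\ddot\alpha$ are bounded. So are $\omega$, $\dot\omega$ and $\tau$.
\end{proof}

\begin{rem}[Controller tuning]
There is no gain condition, and $B$ need not be known. If it is known, the choice $\kappa=\sqrt{B/g_\perp}$ gives $\bar\kappa=2\sqrt{B/g_\perp}$. The error bounds do not depend on the initial state, the inertia, the biases or $\Omega$, although the bound on the torque depends on the plant and on $\Omega$.
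\end{rem}

Exact convergence uses ever longer averages, and thus an exact velocity loop. If that loop is only approximate, the episode length should be kept fixed.

\begin{col}\label{col:rob}
\emph{\textbf{(Inexact velocity loop):}} Let $n=1$, $\eta>0$, and $T_k\equiv T$ with $1/\lambda_c\leq T\leq1/(2\eta)$. In place of $\sigma\equiv0$, suppose only that $\|\sigma\|\leq\eta$ for $t\geq3$, and that the angle between $v$ and $X^Tr$ is at most $\arcsin(\eta/\lambda_c)$ at $t=3$. Put
\[
\mu:=(B/T+\|g\|\eta T)/g_\perp .
\]
For $t\geq t_2$, the plain mode gives $\vartheta\leq C\mu$. The probing mode with preview $T$, $N_k=20$, maximizing signs and $\epsilon_k=\min\{1,\sqrt\mu\}$ gives $\vartheta\leq C\sqrt\mu$.
\end{col}
\begin{proof}
The claims are trivial if $\mu\geq1$, so let $\mu<1$. The norm $\|z\|$ is the sine of the angle between $v$ and $X^Tr$. By \eqref{eq:eR}, this angle never exceeds $\arcsin(\eta/\lambda_c)\leq C\eta T$. Hence $\lambda_c\|z\|\leq\eta$, and $Q=RX^T$ satisfies $\|\dot Q\|=\|\omega-\omega_x\|\leq2\eta$. On any three consecutive episodes there is thus a constant $\psi$ with $\angle(QE(-\psi))\leq C\eta T\leq C\mu$. Equation \eqref{eq:Y} remains valid there with
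\[
d_j=\int\phi_j\big(E(\psi)Q^T(\ddot p+g)-g\big)dt .
\]
One integration by parts gives $\|d_j\|\leq C(B/T+\eta B+\|g\|\eta T)\leq Cg_\perp\mu$. Lemma~\ref{lem:ep} and the argument leading to \eqref{eq:arc} then bound $|\psi-\alpha|_\circ$ in the third episode, by $C\mu$ or $C\sqrt\mu$ according to the mode. Finally, $\vartheta\leq|\psi-\alpha|_\circ+C\mu$.
\end{proof}

\section{Performance Limits}\label{Sec:Lim}
For a given controller and reference, let $\mathcal E(t)$ be the supremum of $\vartheta(t)$ over $\mathcal P_n(B)$. Let $\mathcal E_0(t)$ be the supremum over those plants in $\mathcal P_n(B)$ that have $b_a=0$.

\begin{thm}\label{thm:low}
\emph{\textbf{(Lower bounds):}} There is an absolute constant $c>0$ such that the following hold for all $B,\Omega>0$ and every controller with preview $h$.
\begin{enumerate}
\item[(i)] For every reference, $\mathcal E_0(t)\geq B/(2g_\perp t^n)$ for all large $t$.
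\item[(ii)] For the reference $R_d\equiv I_3$,
\[
\limsup_{t\to\infty}\,t^{n/2}\mathcal E(t)\geq c\sqrt{B/g_\perp}.
\]
\item[(iii)] If $h$ is unbounded, there is a reference for which
\[
\limsup_{t\to\infty}\,H(t)^{n/2}\mathcal E(t)\geq c\sqrt{B/g_\perp}.
\]
\item[(iv)] If $h$ is bounded, there is a reference with the following property. For every $\eta>0$, some plant with $\|b_a\|\leq\eta$ and $\|p\|,\|\dot p\|,\|\ddot p\|\leq\eta$ at all times has $\vartheta(t)\not\to0$.
\end{enumerate}
\end{thm}

The proof uses the two-point method of optimal recovery \cite{donoho}: two plants with equal measurements cannot both be controlled accurately. Fix $M$, $R(0)$, $\omega(0)$, $b$ and $b_m$ arbitrarily. The plant with these data, $p\equiv0$ and $b_a=0$ is called \emph{nominal}. For $\delta\in(0,\pi]$, put
\begin{equation}\label{eq:gamma}
\gamma:=g-E(-\delta)g,\quad\text{so that}\quad r^T\gamma=0,\ \ \|\gamma\|\leq g_\perp\delta .
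\end{equation}

\begin{lem}\label{lem:twin}
\emph{\textbf{(Indistinguishable plants):}} Let $R$ be the closed-loop attitude of the nominal plant. Change the initial attitude to $E(\delta)R(0)$, the accelerometer bias to $\beta$, and the translation to any $p_*$ with
\[
E(-\delta)\ddot p_*=\gamma-R\beta\quad\text{on }[0,T].
\]
Then the new plant has attitude $E(\delta)R$ on $[0,T]$. In particular, one of the two plants has $\vartheta(T)\geq\delta/2$.
\end{lem}
\begin{proof}
The pair $(E(\delta)R,\omega)$ solves \eqref{eq:body} with the nominal torque. It has the nominal outputs \eqref{eq:gm}, because $E(\delta)r=r$. Its accelerometer output is
\[
R^T\big(\gamma-R\beta+E(-\delta)g\big)+\beta=R^Tg,
\]
which is also nominal. Hence this pair is the unique closed-loop solution. The last claim is the triangle inequality.
\end{proof}

Thus a tilt is hidden by a bias as long as the integrals of $\gamma-R\beta$ stay small. The next two lemmas construct a reference that keeps them small, whatever vanishing probing motion the controller adds. Steering a running average by feedback is in the spirit of Blackwell's approachability \cite{blackwell}. Let $\mathcal G$ be the group of the $24$ signed permutation matrices of determinant one.

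\begin{lem}\label{lem:loop}
\emph{\textbf{(Loops with a prescribed mean):}} There is $P>0$, depending only on $\Omega$, with the following property. For every $A\in\mathbb R^{3\times3}$ with $\|A\|\leq1/12$, there is a smooth loop $\Gamma_A:[0,P]\to SO(3)$ such that both moments of $\Gamma_A-A$ on $[0,P]$ vanish. The loop equals $I_3$ near its ends, pauses at every element of $\mathcal G$, and has angular velocity and acceleration bounded by $\Omega$.
\end{lem}

The proof is in Appendix~\ref{App:loop}. For a finite preview $h$, define blocks $J_k=[\nu_k,\nu_{k+1})$ by $\nu_0=0$ and $\nu_{k+1}=\nu_k+L_k$, where $L_k$ is the least multiple of $2P$ that exceeds $h(\nu_k)$. The lengths $L_k$ are nondecreasing.

\begin{lem}\label{lem:mask}
\emph{\textbf{(Masking reference):}} For every controller with a finite preview $h$, there is a reference with the following property. Let $\vartheta_k$ be the supremum of the nominal error on $J_k$. If $\vartheta_k\to0$, then there is a matrix function $W$ with $\ddot W=R-I_3/24$ such that, for $n=1,2$,
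\begin{equation}\label{eq:W}
\|W^{(2-n)}(t)\|\leq C_0+C\max_{k:\,\nu_k\leq t}\vartheta_kL_{k+2}^n ,
\end{equation}
where $C_0$ does not depend on $t$.
\end{lem}
\begin{proof}
The reference is a concatenation of loops $\Gamma_A$ with $A=I_3/24+V(t)$. The correction $V$ is constant on each half of each block, and $\|V\|\leq1/24$. Set $V=0$ on $J_0\cup J_1$.

Suppose that the reference has been defined up to $\nu_{k+2}$. Since $\nu_{k+1}+h(\nu_{k+1})<\nu_{k+2}$, the nominal motion on $J_k$ is already determined, however the reference is continued. So is $\Delta:=R-R_d$, which satisfies $\|\Delta\|\leq\vartheta_k$ there. Call $k$ \emph{regular} if $\vartheta_k\leq1/288$. If $k$ is not regular, set $V=0$ on $J_{k+2}$. Otherwise, let $L=L_{k+2}$, let $c_1$ and $c_2=c_1+L/2$ be the midpoints of the halves of $J_{k+2}$, and give $V$ the values
\begin{align*}
V_1&=-\frac4{L^2}\int_{J_k}(c_2-t)\Delta\,dt,\\
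V_2&=-\frac4{L^2}\int_{J_k}(t-c_1)\Delta\,dt
\end{align*}
on these halves. Since $|t-c_i|\leq3L$ on $J_k$, one has $\|V_i\|\leq12\vartheta_k\leq1/24$. This completes the recursive definition.

Put $D_k:=\Delta1_{J_k}+V1_{J_{k+2}}$, so that
\begin{equation}\label{eq:dec}
R-I_3/24=(R_d-A)+\sum_kD_k .
\end{equation}
For regular $k$, both moments of $D_k$ vanish, because
\begin{align*}
\tfrac L2(V_1+V_2)&=-\int_{J_k}\Delta\,dt,\\
\tfrac L2(c_1V_1+c_2V_2)&=-\int_{J_k}t\Delta\,dt .
\end{align*}

By Lemma~\ref{lem:loop}, the second primitive of $R_d-A$ with zero initial data vanishes, together with its derivative, at every multiple of $P$. Both are therefore bounded. For $D_k$, use the second primitive $W_k(t):=\int_t^\infty(s-t)D_k(s)\,ds$, which vanishes after $J_{k+2}$. If $k$ is regular, it also vanishes before $J_k$, and
\[
\|W_k^{(2-n)}\|\leq13\,\vartheta_kL_{k+2}(3L_{k+2})^{n-1}.
\]
At any time, at most three regular indices contribute. If $\vartheta_k\to0$, only finitely many indices are not regular, and their contribution is bounded on $[0,\infty)$. Summing these primitives according to \eqref{eq:dec} proves \eqref{eq:W}.
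\end{proof}

\medskip
{\it Proof of Theorem \ref{thm:low}:}
For item (i), take $T$ so large that $\delta:=B/(g_\perp T^n)\leq\pi$. Let $\beta=0$, and let $p_*=E(\delta)\gamma(t-T)^2/2$ on $[0,T]$ and $p_*=0$ afterwards. By \eqref{eq:gamma}, Assumption A3 holds, and Lemma~\ref{lem:twin} gives $\mathcal E_0(T)\geq\delta/2$.

For the other items, suppose that $\ddot W=R-aI_3$ along the nominal motion, with $a\in\{1,1/24\}$. Lemma~\ref{lem:twin} then applies to
\begin{equation}\label{eq:twin}
\beta=\gamma/a,\qquad p_*=-E(\delta)W\beta ,
\end{equation}
and
\begin{equation}\label{eq:pb}
\|p_*^{(2-n)}\|\leq24g_\perp\delta\,\|W^{(2-n)}\| .
\end{equation}

For item (iv), take the reference of Lemma~\ref{lem:mask}. If the nominal error does not tend to zero, the nominal plant proves the claim. Otherwise, since the lengths $L_k$ are bounded, $W$, $\dot W$ and $\ddot W$ are bounded on $[0,\infty)$. For small $\delta$, the plant \eqref{eq:twin} satisfies all the required bounds. Its attitude is $E(\delta)R$ for all time, so its error tends to $\delta>0$.

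For items (ii) and (iii), put $c_B:=c\sqrt{B/g_\perp}$, and let $\Lambda(t)=t$ or $\Lambda=H$, respectively. It suffices to contradict the hypothesis that, for a suitable reference,
\begin{equation}\label{eq:hyp}
\mathcal E(t)\leq c_B\Lambda(t)^{-n/2}\quad\text{for all large }t .
\end{equation}
The first step is to deduce from \eqref{eq:hyp} that, for each $T$, $W$ can be chosen with
\begin{equation}\label{eq:WT}
\sup_{[0,T]}\|W^{(2-n)}\|\leq C_1c_B\Lambda(T)^{n/2}+O(1)
\end{equation}
as $T\to\infty$, where $C_1$ is an absolute constant.

In item (ii), take $a=1$ and $W(t)=\int_t^T(s-t)(R(s)-I_3)\,ds$. The left side of \eqref{eq:WT} is at most $\int_0^Ts^{n-1}\vartheta(s)\,ds\leq2c_BT^{n/2}+O(1)$.

In item (iii), if $h(t)\geq t$ for all $t$, the claim reduces to item (ii). Otherwise $h$ is finite, and $H(t)=h(t)<t$ for all large $t$. Take the reference of Lemma~\ref{lem:mask} and $a=1/24$. For large $k$,
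\[
L_k\leq h(\nu_k)+2P\leq2h(\nu_k)\leq2\nu_k .
\]
Hence $\nu_{k+2}\leq9\nu_k$ and $L_{k+2}\leq18h(\nu_k)$. By \eqref{eq:hyp}, $\vartheta_k\leq c_Bh(\nu_k)^{-n/2}\to0$. Now \eqref{eq:W} gives \eqref{eq:WT}.

In both cases, take $\delta=3c_B\Lambda(T)^{-n/2}$, which tends to zero. By \eqref{eq:pb} and \eqref{eq:WT},
\[
\sup_{[0,T]}\|p_*^{(2-n)}\|\leq72C_1c^2B+o(1).
\]
Fix $c$ with $72C_1c^2<1$. For large $T$, the supremum is then less than $B$. Consequently $p_*$ can be continued beyond $T$ so as to satisfy Assumption A3, at constant velocity if $n=1$ and by braking fast enough if $n=2$. Lemma~\ref{lem:twin} gives $\mathcal E(T)\geq\frac32c_B\Lambda(T)^{-n/2}$, which contradicts \eqref{eq:hyp}.\hfill$\square$

\medskip
Theorems~\ref{thm:up} and \ref{thm:low} combine into the following characterization.

\begin{col}
\emph{\textbf{(Preview is necessary and sufficient):}} A controller with preview $h$ that achieves $\vartheta\to0$ and $\omega_e\to0$ for every plant in $\mathcal P_n(B)$ and every reference exists if and only if $h$ is unbounded. In that case,
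\[
c\sqrt{B/g_\perp}\leq\inf\,\sup\,\limsup_{t\to\infty}H(t)^{n/2}\mathcal E(t)\leq C\sqrt{B/g_\perp},
\]
where the infimum is over controllers with preview $h$ and the supremum is over references.
\end{col}

\begin{rem}[Scope of the lower bounds]
The proofs do not vary $M$, $b$, $b_m$ or $\omega(0)$, so knowing these does not improve the rates. Since $\Omega$ is arbitrary, the obstruction persists for arbitrarily slow references. Random signs escape it because the masking reference would have to depend on their outcome. For each outcome, however, the controller of Theorem~\ref{thm:up}(iii) is deterministic, and Theorem~\ref{thm:low}(ii) applies to it. Its rate is therefore optimal up to the factor $(\ln\ln t)^{n/2}$.
\end{rem}

The last result shows that Theorem~\ref{thm:up} cannot be extended from biases to scale factors. Its proof is in Appendix~\ref{App:scale}.

\begin{thm}\label{thm:scale}
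\emph{\textbf{(Unknown scale factors):}} Replace \eqref{eq:acc} by $y_a=(I_3+Z)^{-1}R^T(\ddot p+g)$, where $Z$ is an unknown constant diagonal matrix. For every $B>0$ there is a smooth periodic reference, whose bound $\Omega$ depends on $B$ and $g$, with the following property. For every controller with full preview and every $\eta>0$, some plant with $\|Z\|\leq\eta$ and $\|p\|,\|\dot p\|\leq B$ has $\vartheta(t)\not\to0$.
\end{thm}

\section{Conclusion}\label{Sec:Conc}
With noise-free sensors and no disturbance torque, an IMU suffices for global asymptotic attitude tracking under any translation of bounded velocity or position, provided that the accelerometer bias is known, the preview is unbounded, or the probing is random. The unknown inertia and the gyro and magnetometer biases do not affect the optimal rate. An unknown accelerometer bias halves its exponent even with full preview, and defeats every deterministic controller with bounded preview. Unknown accelerometer scale factors defeat every deterministic controller on a sufficiently fast reference. It remains open whether the iterated logarithm in the randomized rate is necessary, and whether the error bounds of Corollary~\ref{col:rob} can be improved.

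\appendices
\section{Proof of Lemma \ref{lem:loop}}\label{App:loop}
The group $\mathcal G$ acts absolutely irreducibly on $\mathbb R^3$. The Schur orthogonality relations give $\sum_{G\in\mathcal G}G=0$ and $\sum_{G\in\mathcal G}\mathrm{tr}(G^TU)G=8U$ for every $U\in\mathbb R^{3\times3}$. Thus the weights
\[
\lambda_G:=\tfrac1{24}+\tfrac18\mathrm{tr}(G^TU)
\]
satisfy $\sum\lambda_G=1$ and $\sum\lambda_GG=U$. They are positive when $\|U\|<1/9$.

Fix a closed tour that starts at $I_3$ and visits every element of $\mathcal G$. Compose it of smooth rotations that are constant near their ends and slow enough to respect the bound $\Omega$. Let $P_0$ be its duration and $U_0$ its time average, so that $\|U_0\|\leq1$. Given $A$, put $U:=(100A-U_0)/99$. Then $\|U\|\leq(100/12+1)/99<1/9$. Insert one pause of duration $99P_0\lambda_G$ at each $G$. The resulting loop has duration $100P_0$ and mean $(U_0+99U)/100=A$.

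Follow this loop by its time reversal to obtain $\Gamma_A$, with $P=200P_0$. The function $\Gamma_A-A$ has zero integral and is symmetric about $P/2$, so both of its moments vanish.\hfill$\square$

\section{Proof of Theorem \ref{thm:scale}}\label{App:scale}
Let $\Gamma$ be a fixed loop from Lemma~\ref{lem:loop}, rescaled to $[0,1]$ and extended periodically. The reference is $R_d(t)=\Gamma(t/P_1)$, with $P_1$ chosen below. All signals are regarded as functions of $s=t/P_1$, and a prime denotes $d/ds$. Write $p=P_1^2q$, so that $\dot p=P_1q'$ and $\ddot p=q''$. For $i=1,2$, put $K_i(R):=Re_ie_i^TR^T$.

\emph{1) Assigning moments.} The linear map that sends $q\in C_c^\infty((0,1),\mathbb R^3)$ to the moments of $K_1(\Gamma)q''$ and $K_2(\Gamma)q''$ is onto $\mathbb R^{12}$. Otherwise there would be affine functions $x_1,x_2:\mathbb R\to\mathbb R^3$, not both zero, such that
\[
y:=K_1(\Gamma)x_1+K_2(\Gamma)x_2
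\]
is orthogonal to every $q''$, and hence affine on $(0,1)$. During a pause at an element $G$ with $Ge_1=\pm e_j$ and $Ge_2=\pm e_l$, one has
\[
y=(e_j^Tx_1)e_j+(e_l^Tx_2)e_l .
\]
Both sides are affine, so this identity holds on all of $(0,1)$. Every ordered pair $j\neq l$ occurs. The component of $y$ with the remaining index vanishes in each case, so $y=0$. Then $x_1=x_2=0$, a contradiction. Fix a linear right inverse of the map.

\emph{2) The first plant.} Take $Z=0$, and construct $q$ recursively, starting with $q=0$ on $[0,1]$. Define
\begin{align*}
\Delta_i&:=\big(K_i(R)-K_i(\Gamma)\big)(q''+g),\\
D_{i,k}&:=\Delta_i1_{[k,k+1)}+\big(K_i(\Gamma)(q''+g)-u_i\big)1_{[k+1,k+2)} .
\end{align*}
Once $q$ is defined up to $s=k+1$, causality determines $\Delta_i$ on $[k,k+1]$. If $\|\Delta_1\|,\|\Delta_2\|\leq1$ there, use the translated right inverse to choose $q$ on $[k+1,k+2]$ so that the moments of $D_{1,k}$ and $D_{2,k}$ vanish. Otherwise, set $q=0$ on that interval.

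Taken about $s=k+1$, each moment to be assigned has norm at most $\|g\|+2$. Hence $q$, $q'$ and $q''$ are bounded by a constant $B_0$ that depends on neither $P_1$ nor the controller. Choose $P_1$ with $2B_0\max\{P_1,P_1^2\}\leq B$. If the error of this plant does not tend to zero, the theorem is proved.

\emph{3) The second plant.} Otherwise $\Delta_i\to0$, and the moments of $D_{i,k}$ vanish for all large $k$. For $s\geq1$,
\[
K_i(R)(q''+g)-u_i=\sum_kD_{i,k}.
\]
As in the proof of Lemma~\ref{lem:mask}, the left side has a second primitive $W_i$ such that $W_i$ and $W_i'$ are bounded on $[0,\infty)$. By \eqref{eq:gamma}, one can write $\gamma=-Z_1u_1-Z_2u_2$ with $|Z_i|\leq g_\perp\delta$. Consider the plant with initial attitude $E(\delta)R(0)$, with $Z=\mathrm{diag}(Z_1,Z_2,0)$, and with translation
\[
p_*=P_1^2E(\delta)(q+Z_1W_1+Z_2W_2).
\]
For small $\delta$, the matrix $I_3+Z$ is invertible, $\|Z\|\leq\eta$, and $\|p_*\|,\|\dot p_*\|\leq B$. Moreover,
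\[
E(-\delta)(\ddot p_*+g)=(I_3+RZR^T)(\ddot p+g).
\]
Along the attitude $E(\delta)R$, its accelerometer therefore reads $R^T(\ddot p+g)$, and all its measurements equal those of the first plant. Hence $E(\delta)R$ is its closed-loop attitude, and its error tends to $\delta>0$.\hfill$\square$

\end{document}
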